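\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\cH}{\mathcal H}
\newcommand{\cG}{\mathcal G}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\T}{{\mathsf T}}
\newcommand{\eps}{\varepsilon}

\title{\bf Spectral-norm Kronecker Product Approximation of Covariance Matrices: A Polynomial-time Algorithm and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A separable covariance matrix can be estimated by projecting a pilot estimate $A$ onto the set of Kronecker products. For two factors and the Frobenius norm, the projection is a singular value decomposition. In the spectral norm it is a nonconvex, nonsmooth problem, and Zhang, Shen and Kong asked whether it can be solved efficiently. We show that the answer is decided by the smallest eigenvalue of $A$. If the optimal error $\eps$ is at most $\lmin(A)$, the global optimum can be attained to accuracy $\delta$ in time polynomial in the input size and $\log(1/\delta)$, for any number of factors. For every $\eta>0$, the problem is NP-hard on positive definite inputs with $\eps\le(1+\eta)\lmin(A)$. Past the threshold, the best polynomial-time approximation ratio is $1+\Theta(\theta)$ on inputs with $\eps\le\theta\|A\|$, unless $\mathrm P=\mathrm{NP}$. In the bandable separable model, a consistent pilot falls on the tractable side with probability tending to one. The same algorithm computes an optimally conditioned Kronecker preconditioner for every positive definite matrix.
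\end{abstract}

\section{Introduction}

Climate records on a grid, images and multichannel signals are naturally stored as matrices or higher-order arrays. Their covariance has too many entries to be estimated without structure. The usual structure is separability, under which the covariance is a Kronecker product with one factor for each direction of the array \citep{Dawid,Dutilleul,Hoff}.

A direct way to use separability is to project a pilot estimate $A$ onto the Kronecker products. \citet{ZSK} take a doubly banded or tapered sample covariance as the pilot. They project it in the Frobenius norm by the singular value method of \citet{VLP}. For principal component analysis, however, the relevant loss is the spectral norm, and the Frobenius projection can be far from optimal in that norm \citep{DUC}. Zhang, Shen and Kong therefore also define an estimator through
\begin{equation}\label{eq:problem}
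\min_{B_1,B_2}\ \|A-B_1\otimes B_2\|,
\end{equation}
where $\|\cdot\|$ is the spectral norm. They prove a convergence rate for it and leave its efficient computation as an open question. They also ask for an extension to tensors.

Two earlier results bear directly on \eqref{eq:problem}. \citet{DUC} alternate between semidefinite programs for the two factors, without a guarantee of global optimality. When $A$ is diagonal, \eqref{eq:problem} is rank-one approximation in the entrywise maximum norm. \citet{GS} show that this is NP-hard, but solvable in polynomial time once the signs are known. That source of hardness is absent for a covariance matrix. To our knowledge, neither a polynomial-time algorithm nor a hardness result was available for non-diagonal positive definite inputs.

In this paper we determine the complexity of \eqref{eq:problem}. Write $\eps$ for its optimal value. The problem is solvable in polynomial time when $\eps\le\lmin(A)$, for any number of factors and any condition number. Below this level every local minimizer is global. The problem becomes NP-hard if the level is raised by any constant factor larger than one. In the hard regime an excess error of order $\eps^2/\|A\|$ is achievable, and this order cannot be improved unless $\mathrm P=\mathrm{NP}$. In the model of \citet{ZSK} the eigenvalues are bounded below while $\eps$ tends to zero, so their question has a positive answer.

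Our algorithm moves along geodesics of the positive definite cone. \citet{Wiesel} used the fact that these geodesics preserve Kronecker structure to analyze likelihood methods. The same geometry underlies the first-order preconditioning methods of \citet{DET}, and the study of projections and certificates for Kronecker preconditioners by \citet{Li}. For smooth objectives, \citet{AGLOW} and \citet{BFGOWW} obtain logarithmic dependence on the accuracy by minimizing a quadratic model over a ball of constant radius. We borrow that outline; see \citet{HNW} for an interior-point alternative. Our objective is not smooth, and the new step is to majorize it in the Loewner order.

Section~\ref{sec:method} describes the algorithms. Section~\ref{sec:theory} states their guarantees, the matching lower bound and the statistical consequences. Section~\ref{sec:nonsym} treats nonsymmetric inputs, and Section~\ref{sec:disc} lists what remains open. All proofs are in the Supplementary File.

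\medskip
\noindent{\bf Notation}: Let $m\ge2$, $d_1,\dots,d_m\ge2$ and $d=d_1\cdots d_m$. In $\bigotimes_jB_j$ the factor $B_j$ is $d_j\times d_j$. We write $\preceq$ for the Loewner order and $\sigma_{\min}$ for the smallest singular value. The Kronecker sums
\[
H=\sum_{j=1}^m I\otimes\cdots\otimes H_j\otimes\cdots\otimes I
\]
with real $H_j$ form a linear space $\cG$. Those with symmetric $H_j$ form the subspace $\cH$. Note that $e^H=\bigotimes_je^{H_j}$.

\section{Methodology}\label{sec:method}

Let $\K$ be the closed set of products $\bigotimes_jB_j$ with all $B_j\succeq0$, and let $\K_+$ consist of its positive definite members. For symmetric $A$ put
\[
\opt(A)=\min_{Z\in\K}\|A-Z\|.
\]
Let $\opt_0(A)\le\opt(A)$ be the corresponding minimum over arbitrary real factors, as in \eqref{eq:problem}.

\subsection{The Problem Below the Threshold}

Below the threshold, nothing is lost by requiring the factors to be covariance matrices.

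\begin{proposition}\label{P:psd}
If $A$ is symmetric and $\opt_0(A)<\lmin(A)$, then $\opt_0(A)=\opt(A)$. Consequently the two values also agree whenever $\opt(A)\le\lmin(A)$.
\end{proposition}

The next proposition excludes spurious local minimizers and gives a certificate of optimality.

\begin{proposition}\label{P:local}
Let $A$ be symmetric, $Z\in\K$ and $0<\eps=\|A-Z\|<\lmin(A)$. The following are equivalent.
\begin{enumerate}
\item[(i)] $Z$ minimizes $\|A-\cdot\|$ over $\K$.
\item[(ii)] $Z$ is a local minimizer.
\item[(iii)] There are nonzero $P_+,P_-\succeq0$ such that $(A-Z)P_\pm=\pm\eps P_\pm$ and $Z^{1/2}(P_+-P_-)Z^{1/2}$ is orthogonal to $\cH$ in the trace inner product.
\end{enumerate}
\end{proposition}

\subsection{Majorization Algorithm}

For symmetric $Z$, the bound $\|A-Z\|\le\eps$ means $A-\eps I\preceq Z\preceq A+\eps I$. We therefore ask whether a Kronecker product fits between two given matrices $L,U\succ0$. Define
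\begin{equation}\label{eq:f}
f_{L,U}(Z)=\min\{t:\ Z\preceq tU,\ Z^{-1}\preceq tL^{-1}\},\qquad Z\in\K_+ .
\end{equation}
Then $L\preceq Z\preceq U$ if and only if $f_{L,U}(Z)\le1$.

Call $f$ \emph{admissible} if $f(Z)=F(Z,Z^{-1})$, where $F$ is a real convex function on pairs of positive definite matrices and is nondecreasing in each argument. The function \eqref{eq:f} is admissible. One step of the algorithm replaces $Z\in\K_+$ by $Z^+=Z^{1/2}e^HZ^{1/2}\in\K_+$, where $H$ solves
\begin{equation}\label{eq:step}
\min_{H\in\cH,\ \|H\|\le1}F\Big(Z^{1/2}(I+H+H^2)Z^{1/2},\ Z^{-1/2}(I-H+H^2)Z^{-1/2}\Big).
\end{equation}
This problem is convex because $H\mapsto H^2$ is operator convex. For $f_{L,U}$ it is the semidefinite program that minimizes $t$ over $H\in\cH$, $\|H\|\le1$, subject to
\[
\begin{pmatrix}tZ^{-1/2}UZ^{-1/2}-I-H&H\\H&I\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}tZ^{1/2}L^{-1}Z^{1/2}-I+H&H\\H&I\end{pmatrix}\succeq0 .
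\]
All factors are updated together. We solve \eqref{eq:problem} by combining this iteration with bisection on $\eps$.

\subsection{Linearization Algorithm}\label{sec:lin}

When $\eps>\lmin(A)$, the matrix $A-\eps I$ has a negative eigenvalue and the reduction above is unavailable. We then solve a single convex program.

Normalize $\|A\|=1$ and let $\psi$ be a unit eigenvector for $\lmax(A)$. Let $\rho_j$ be the partial trace of $\psi\psi^\T$ over mode $j$. It is a positive semidefinite matrix of trace one on the other modes. Put
\begin{equation}\label{eq:slice}
S_j=\tr_{-j}\{(I_{d_j}\otimes\rho_j)A\},
\end{equation}
where mode $j$ is listed first and $\tr_{-j}$ traces out the other modes. This is a weighted form of the partial trace estimator studied by \citet{MH}. For $X=(X_1,\dots,X_m)$ define
\[
r(X)=\sum_j\|X_j-S_j\|,\qquad
\Lambda(X)=\bigotimes_jS_j+\sum_jS_1\otimes\cdots\otimes(X_j-S_j)\otimes\cdots\otimes S_m .
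\]
We minimize the convex function
\begin{equation}\label{eq:lin}
J(X)=\|A-\Lambda(X)\|+r(X)^2
\end{equation}
over $X_j\succeq0$, and return the better of $\bigotimes_jX_j$ and $0$.

\section{Theoretical Results}\label{sec:theory}

\subsection{Notation}

Inputs and output factors are rational, and $\delta\in(0,1]$ is the requested accuracy. \emph{Polynomial time} means a number of bit operations polynomial in $d$, the encoding length of the input and $\log(1/\delta)$. For $\eta\ge0$ and $\theta\in(0,1]$ let
\[
\mathcal A(\eta,\theta)=\big\{A\succ0:\ \opt(A)\le(1+\eta)\lmin(A),\ \ \opt(A)\le\theta\|A\|\big\}.
\]

\subsection{Main Results}

\subsubsection{Guarantees for the Proposed Algorithms}

The majorization algorithm converges linearly, at a rate that depends neither on the dimensions nor on the number of factors.

\begin{theorem}\label{T:sandwich}
(a) Let $f$ be admissible, $Z,Z'\in\K_+$ and $R=\|\log(Z^{-1/2}Z'Z^{-1/2})\|$. Then
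\[
f(Z^+)\le(1-s)f(Z)+sf(Z')\qquad\text{for all }0\le s\le1/(2+R).
\]
(b) Suppose that $L$ and $U$ have eigenvalues in $[1/\kappa,\kappa]$. Starting from $I$, a total of $\lceil(3+4\log\kappa)\log(2\kappa/\delta)\rceil$ steps yields $Z\in\K_+$ with $f_{L,U}(Z)\le\min_{\K_+}f_{L,U}+\delta$. The computation can be carried out in polynomial time.
\end{theorem}

The next theorem answers the question of \citet{ZSK}. The user need not know beforehand on which side of the threshold the input lies.

\begin{theorem}\label{T:exact}
There is a polynomial-time algorithm that, given a symmetric $A$, either returns the factors of some $Z\in\K_+$ with
\[
\|A-Z\|\le\opt(A)+\delta,
\]
or correctly reports that $\opt(A)>\lmin(A)$.
\end{theorem}

The linearization algorithm applies to every symmetric input.

\begin{theorem}\label{T:approx}
For every symmetric $A\neq0$, one can compute in polynomial time the factors of some $Z\in\K$ with
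\[
\|A-Z\|\le\min\Big\{6m\opt(A),\ \opt(A)+36m^2\frac{\opt(A)^2}{\|A\|}\Big\}+\delta .
\]
\end{theorem}

\subsubsection{Computational Lower Bound}

\begin{theorem}\label{T:hard}
There is an absolute constant $c>0$ with the following property. Fix $m\ge2$, $\eta\in(0,1/2]$ and $\theta\in(0,1]$. For $A\in\mathcal A(\eta,\theta)$, it is NP-hard to distinguish
\[
\opt(A)\le1\qquad\text{from}\qquad\opt_0(A)>1+c\,\eta\min(\theta,\eta^2).
\]
The condition numbers of the hard instances are bounded in terms of $\eta$ and $\theta$.
\end{theorem}

\begin{remark}
Since $\opt_0\le\opt$, the lower bound holds with or without the semidefinite constraint on the factors. Suppose $\mathrm P\ne\mathrm{NP}$. Then the infimum of the approximation ratios achievable in polynomial time on $\mathcal A(\eta,\theta)$ equals $1$ for $\eta=0$. For $0<\eta\le1/2$ it lies between $1+c\eta^3\theta$ and $1+36m^2\theta$. Thus the threshold in Theorem~\ref{T:exact} is sharp, including its constant, and the excess error in Theorem~\ref{T:approx} has the optimal order in $\theta$.
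\end{remark}

\subsection{Additional theoretical results}

Given a pilot $A$, let $\widehat\Sigma$ be the matrix returned in Theorem~\ref{T:exact} if there is one, and the matrix of Theorem~\ref{T:approx} otherwise. This estimator is separable, positive semidefinite and always computable in polynomial time.

\begin{corollary}\label{C:stat}
Let $\Sigma^*$ be any covariance matrix, $A$ a symmetric pilot and $e=\|A-\Sigma^*\|$.
\begin{enumerate}
\item[(a)] If $\Sigma^*\in\K$, then $\|\widehat\Sigma-\Sigma^*\|\le(6m+1)e+\delta$.
\item[(b)] If $\opt(\Sigma^*)+2e\le\lmin(\Sigma^*)$, then $\|A-\widehat\Sigma\|\le\opt_0(A)+\delta$ and
\[
\|\widehat\Sigma-\Sigma^*\|\le\opt(\Sigma^*)+2e+\delta .
\]
\end{enumerate}
\end{corollary}

Part (b) is an oracle inequality with leading constant one, and it does not assume separability.

\begin{remark}
\citet{ZSK} observe $n$ sub-Gaussian $p\times q$ matrices. The two covariance factors are bandable with exponents $\alpha_1,\alpha_2$ and have eigenvalues in $[\eps_0,1/\eps_0]$. Let $A$ be their doubly tapered pilot with bandwidths $k_1,k_2$, and put
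\[
r_n=\frac{k_1k_2+\log\max(p,q)}{n}+k_1^{-2\alpha_1}+k_2^{-2\alpha_2}.
\]
Suppose that $r_n\to0$ and that $\max(p,q)$ grows at least polynomially. The proof of their spectral-norm theorem gives $\mathbb Ee^2=O(r_n)$. Since $\lmin(\Sigma^*)\ge\eps_0^2$, Markov's inequality shows that $\widehat\Sigma$ solves \eqref{eq:problem} to accuracy $\delta$ with probability $1-O(r_n)$. By (a), its mean squared spectral error is $O(r_n+\delta^2)$. For tensor data, Corollary~\ref{C:stat} transfers the spectral rate of any pilot in the same way; one such pilot is the localization estimator of \citet{SCQ}.
\end{remark}

Preconditioning was one of the motivations of \citet{VLP}. For that problem there is no threshold.

\begin{corollary}\label{C:prec}
For every $A\succ0$, one can compute in polynomial time some $Z\in\K_+$ for which the condition number of $Z^{-1/2}AZ^{-1/2}$ is within a factor $1+\delta$ of its minimum over $\K_+$.
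\end{corollary}

\section{Approximation of Nonsymmetric Matrices}\label{sec:nonsym}

Lagged covariances, and the operators considered by \citet{DUC}, need not be symmetric. The same picture holds for them with $\sigma_{\min}(A)$ in place of $\lmin(A)$, although we locate the threshold only up to a constant.

\begin{theorem}\label{T:nonsym}
For each $m$ there is a constant $C_m$ with the following property. Given any $d\times d$ matrix $A\ne0$, one can compute in polynomial time real factors with
\[
\Big\|A-\bigotimes_jB_j\Big\|\le\opt_0(A)+C_m\frac{\opt_0(A)^2}{\|A\|}+\delta .
\]
If $\opt_0(A)\le\sigma_{\min}(A)/C_m$, the middle term on the right can be removed.
\end{theorem}

By Theorem~\ref{T:hard}, the last condition cannot be relaxed to $\opt_0(A)\le(1+\eta)\sigma_{\min}(A)$ unless $\mathrm P=\mathrm{NP}$.

\section{Discussion}\label{sec:disc}

The threshold has a geometric meaning. A spectral ball around $A\succ0$ is always convex. When its radius is below $\lmin(A)$, its image under matrix inversion is convex too. Its positive definite members are then closed under geometric means, and so are the positive definite Kronecker products. Theorem~\ref{T:hard} shows that an arbitrarily small relative increase in the radius is enough to encode Boolean constraints.

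Several questions remain. We have not determined the sharp threshold for nonsymmetric inputs, nor the correct dependence of the approximation ratio on $\eta$ and $m$. Sums of Kronecker products are not closed under geometric means and need a different argument. Finally, our bounds concern worst-case complexity. Each step is a semidefinite program with blocks of size $2d$, and an implementation for large arrays would have to exploit the sparsity of the pilot.

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}
\begin{center}{\Large\bf Supplementary File}\end{center}

We use the following standard facts.
\begin{itemize}
\item The logarithm is operator monotone. The geometric mean
\[
X\#Y=X^{1/2}(X^{-1/2}YX^{-1/2})^{1/2}X^{1/2}
\]
of positive definite matrices is nondecreasing in each argument \citep{Bhatia}.
\item A matrix with no eigenvalue in $(-\infty,0]$ has exactly one square root with spectrum in the open right half-plane. It has exactly one logarithm with spectrum in the strip $|\operatorname{Im}z|<\pi$ \citep[Chapter 1]{Higham}.
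\item Suppose that a convex function can be evaluated to any accuracy in polynomial time. Then it can be minimized to accuracy $\nu$, in time polynomial in the input and $\log(1/\nu)$, over any convex body with polynomial-time membership and known inscribed and circumscribed balls \citep[Section 4.3]{GLS}.
\end{itemize}

\section{Proof of Propositions}

\subsection{Proof of Proposition \ref{P:psd}}

Let $Z=\bigotimes_jB_j$ have real factors, with $\eps=\|A-Z\|<\lmin(A)$. We construct a member of $\K_+$ in the ball $\mathcal B=\{Y:\|A-Y\|\le\eps\}$.

\medskip\noindent\textbf{Step 1: a positive definite point of the ball.}
The ball is convex and closed under transposition. Its members have positive definite symmetric part, so they are invertible. A matrix $W$ is the inverse of a member of $\mathcal B$ exactly when $\|v-AWv\|\le\eps\|Wv\|$ for all $v$, that is,
\[
\|v\|^2-2v^\T AWv+(Wv)^\T(A^2-\eps^2I)(Wv)\le0\qquad\text{for all }v .
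\]
This condition is convex in $W$, since $A^2\succeq\eps^2I$.

For a real matrix $Y$ with $X=(Y+Y^\T)/2\succ0$, define
\[
X'=\{(Y^{-1}+Y^{-\T})/2\}^{-1}=Y^\T X^{-1}Y,\qquad P(Y)=X\#X'\succ0 .
\]
For $Y=Z$, both $X$ and $X'$ are symmetric members of $\mathcal B$. They lie between the positive definite matrices $A-\eps I$ and $A+\eps I$, and hence so does $P(Z)$.

\medskip\noindent\textbf{Step 2: this point is a Kronecker product.}
With $Y$ and $X$ as above, $N=X^{-1/2}YX^{-1/2}$ is the identity plus a skew-symmetric matrix, so it is normal. Therefore
\[
Q(Y):=Y^{-1}P(Y)=X^{-1/2}N^{-1}(N^\T N)^{1/2}X^{1/2}
\]
satisfies $Q(Y)^2=Y^{-1}Y^\T$. Each eigenvalue of $Q(Y)$ has the form $\exp\{-i\arg(v^*Yv)\}$, where $X^{1/2}v$ is an eigenvector of $N$. In particular it lies in the open right half-plane.

For real nonzero vectors $v_j$ we have $\prod_jv_j^\T B_jv_j>0$. Hence each $B_j$ has definite symmetric part. After an even number of sign changes, all these parts are positive definite. The function
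\[
\phi(v_1,\dots,v_m)=\sum_j\arg(v_j^*B_jv_j)
\]
is then continuous on the product of the complex unit spheres, which is connected. It vanishes at real vectors. Also $\cos\phi>0$ everywhere, because $Z$ has positive definite symmetric part. So $|\phi|<\pi/2$.

It follows that $\bigotimes_jQ(B_j)$ is a square root of $Z^{-1}Z^\T$ with spectrum in the open right half-plane. By uniqueness it equals $Q(Z)$. Thus $P(Z)=\bigotimes_jP(B_j)\in\K_+$, which proves the first claim.

For the second claim, $\opt_0(A)<\opt(A)\le\lmin(A)$ would contradict the first. \qed

\subsection{Proof of Proposition \ref{P:local}}

Note that $Z\succeq A-\eps I\succ0$. Clearly (i) implies (ii).

Assume (ii). The convex function $H\mapsto\|A-Z-Z^{1/2}HZ^{1/2}\|$ on $\cH$ differs from $\|A-Z^{1/2}e^HZ^{1/2}\|$ by $O(\|H\|^2)$. It is therefore minimized at $0$. Hence some subgradient of the spectral norm at $A-Z$ is orthogonal to $Z^{1/2}\cH Z^{1/2}$. In the space of symmetric matrices, such a subgradient has the form $P_+-P_-$, where $P_\pm\succeq0$, $(A-Z)P_\pm=\pm\eps P_\pm$ and $\tr(P_++P_-)=1$. Taking $H=I$ gives $\tr(ZP_+)=\tr(ZP_-)$, so both are nonzero. This proves (iii).

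Assume (iii). Put $\rho_\pm=Z^{1/2}P_\pm Z^{1/2}$ and $E_\pm=Z^{-1/2}(A\mp\eps I)Z^{-1/2}\succ0$. Then $E_\pm\rho_\pm=\rho_\pm$, so $(\log E_\pm)\rho_\pm=0$. Suppose that $Z'\in\K$ has $\|A-Z'\|<\eps$. Then $H=\log(Z^{-1/2}Z'Z^{-1/2})$ belongs to $\cH$, and $\log E_+\prec H\prec\log E_-$. Thus $\tr(\rho_+H)>0>\tr(\rho_-H)$, contradicting (iii). \qed

\section{Lemmas and their Proofs}

\begin{lemma}\label{L:scalar}
For $|x|\le1$ we have $e^x\le1+x+x^2$. For $|x|\le R$ and $0\le s\le1/(2+R)$ we have
\[
1+sx+s^2x^2\le1-s+se^x .
\]
\end{lemma}

\begin{proof}
The first bound holds because $\sum_{k\ge2}1/k!<1$. For the second, it suffices to show $e^x-1-x\ge x^2/(2+|x|)$. This is clear for $x\ge0$. For $x=-y<0$ it reads $e^{-y}\ge(2-y)/(2+y)$, which is equivalent to $\tanh(y/2)\le y/2$.
\end{proof}

\begin{lemma}\label{L:slice}
Let $A$ be symmetric with $\lmax(A)=\|A\|=1$. Suppose that $Z=\bigotimes_jB_j$ has positive semidefinite factors and $\|A-Z\|\le e<1$. Then the matrices \eqref{eq:slice} satisfy $\|S_j\|\le1$ and $\big\|S_j-B_j/\|B_j\|\big\|\le2e$.
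\end{lemma}

\begin{proof}
Write $\bar B_j=B_j/\|B_j\|$ and $z=\|Z\|\le1+e$. For fixed $\rho_j$, the map $Y\mapsto\tr_{-j}\{(I\otimes\rho_j)Y\}$ is positive and unital. It therefore does not increase the norm of a symmetric matrix. It sends $Z$ to $t_j\bar B_j$, where
\[
t_j=z\,\psi^\T\Big(I\otimes\bigotimes_{i\ne j}\bar B_i\Big)\psi .
\]
Since $0\preceq\bar B_i\preceq I$ for every $i$, we have $1-e\le\psi^\T Z\psi\le t_j\le z\le1+e$. The triangle inequality finishes the proof.
\end{proof}

\begin{lemma}\label{L:lin}
Define $r$, $\Lambda$ and $J$ from any real matrices $S_j$ with $\|S_j\|\le1$. Let $B=(B_1,\dots,B_m)$ and $\eps=\|A-\bigotimes_jB_j\|$, and suppose that $b:=\eps+2r(B)^2+\delta\le1$. If $J(X)\le J(B)+\delta$, then $\|A-\bigotimes_jX_j\|\le b$.
\end{lemma}

\begin{proof}
Whenever $r=r(X)\le1$, expanding the product gives
\[
\Big\|\bigotimes_jX_j-\Lambda(X)\Big\|\le e^r-1-r\le r^2 .
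\]
Applied to $B$, this yields $J(B)+\delta\le b$. Hence $J(X)\le b\le1$ and $r(X)\le1$. Applied to $X$, it then yields $\|A-\bigotimes_jX_j\|\le J(X)$.
\end{proof}

\begin{lemma}\label{L:log}
If $\|W\|\le2/5$ and $I+W$ is a Kronecker product of real matrices, then $\log(I+W)\in\cG$.
\end{lemma}

\begin{proof}
Write $I+W=\bigotimes_jW_j$. Move complex scalars between the factors so that $1$ is an eigenvalue of each of $W_2,\dots,W_m$. Let $\lambda_j$ be any eigenvalue of $W_j$. Every partial product $\lambda_1\cdots\lambda_j$ is an eigenvalue of $I+W$, so its argument lies in $(-\pi/6,\pi/6)$. Hence $|\arg\lambda_j|<\pi/3$ and $\sum_j\arg\lambda_j=\arg(\lambda_1\cdots\lambda_m)$.

The Kronecker sum of the matrices $\log W_j$ is therefore a logarithm of $I+W$ with spectrum in $|\operatorname{Im}z|<\pi$. It equals the real matrix $\log(I+W)$. Taking real parts of the summands proves the claim.
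\end{proof}

\section{Proof of Theorems}

\subsection{Proof of Theorem \ref{T:sandwich}}

\textbf{(a)} Let $g(H)$ be the objective in \eqref{eq:step}. For $\|H\|\le1$, Lemma~\ref{L:scalar} gives $e^{\pm H}\preceq I\pm H+H^2$. Monotonicity of $F$ then yields
\begin{equation}\label{eq:major}
f(Z^{1/2}e^HZ^{1/2})\le g(H).
\end{equation}
The matrix $Z^{-1/2}Z'Z^{-1/2}$ belongs to $\K_+$, so its logarithm $H'$ belongs to $\cH$. Moreover $\|sH'\|\le1$. By Lemma~\ref{L:scalar},
\[
I\pm sH'+s^2H'^2\preceq(1-s)I+se^{\pm H'}.
\]
Multiply on both sides by $Z^{\pm1/2}$. Monotonicity and convexity of $F$ give
\[
g(sH')\le F\big((1-s)Z+sZ',\ (1-s)Z^{-1}+sZ'^{-1}\big)\le(1-s)f(Z)+sf(Z').
\]
Together with \eqref{eq:major}, this proves (a).

\medskip\noindent\textbf{(b)} Write $f=f_{L,U}$, and note that $f(I)\le\kappa$. Every $Z$ with $f(Z)\le t$ has spectrum in $[1/(t\kappa),t\kappa]$. So the minimum $f^*$ is attained at some $Z^*$ with spectrum in $[\kappa^{-2},\kappa^2]$. If $f(Z)\le2\kappa$, then (a) applies with $Z'=Z^*$, $R\le\log(2\kappa^4)$ and $s=1/(3+4\log\kappa)$.

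Put $\nu=s\delta/4$. Solve each subproblem to accuracy $\nu$, and round the new factors so that $f$ changes by at most $\nu$. By induction, the iterates satisfy
\[
f(Z_k)-f^*\le(1-s)^k\{f(I)-f^*\}+\delta/2 ,
\]
and in particular $f(Z_k)\le2\kappa$. This gives the stated number of steps.

It remains to bound the cost of a step. Each factor $B_j$ of $Z_k$ has condition number at most $4\kappa^4$. Rescale by powers of two so that $1\le\|B_j\|\le2$ for $j\ge2$. Since $2^m\le d$, all factors and their inverses then have norm at most $4d\kappa^4$. The function $g$ is convex and can be evaluated to any accuracy in polynomial time. Its domain is the unit spectral ball of $\cH$. Thus a $\nu$-minimizer $H$ is found in polynomial time.

Normalized partial traces express $H$ as a Kronecker sum with $\|H_j\|\le2$. The new factors are $B_j^{1/2}e^{H_j}B_j^{1/2}$. Replacing a factor $B$ by a matrix between $(1+\xi)^{-1}B$ and $(1+\xi)B$ changes $f$ by a factor of at most $1+\xi$. It therefore suffices to keep $O(\log(d\kappa/\nu))$ bits of each entry. \qed

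\subsection{Proof of Theorem \ref{T:exact}}

If $A$ is not positive semidefinite, report $\opt(A)>\lmin(A)$. Otherwise rescale $A$ and $\delta$ so that $\|A\|\le1$. Set
\[
\tau=\delta/(16m),\qquad\zeta=\tau^m,\qquad\nu=\delta/12 .
\]
Compute a rational $\bar\eps\in[\lmin(A),\lmin(A)+\zeta/2]$. For $0\le\eps\le\bar\eps$ define
\[
L_\eps=A-(\eps-\zeta)I,\qquad U_\eps=A+(\eps+\delta/4)I .
\]
Their eigenvalues lie in $[\zeta/2,3]$, so Theorem~\ref{T:sandwich}(b) applies with $\log\kappa=O(m\log(m/\delta))$. Run it with accuracy $\nu$. We \emph{accept} $\eps$ if the output $Z$ satisfies
\[
(1+\nu)^{-1}L_\eps\preceq Z\preceq(1+\nu)U_\eps ,
\]
which can be checked exactly. Acceptance implies
\begin{equation}\label{eq:accept}
\|A-Z\|\le\eps+\delta/4+3\nu=\eps+\delta/2 .
\end{equation}

We claim that every $\eps\in[\opt(A),\bar\eps]$ is accepted. Let $Z^*=\bigotimes_jB_j\in\K$ be optimal. Since $\|Z^*\|\le2$, we may assume $\|B_j\|\le2^{1/m}$. Expanding $Z'=\bigotimes_j(B_j+\tau I)\in\K_+$ gives
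\[
Z^*+\zeta I\preceq Z'\preceq Z^*+2\{(1+\tau)^m-1\}I\preceq Z^*+(\delta/4)I .
\]
Hence $L_\eps\preceq Z'\preceq U_\eps$. The minimum of $f_{L_\eps,U_\eps}$ is thus at most one, and the claim follows.

If $\bar\eps$ is rejected, then $\opt(A)>\bar\eps\ge\lmin(A)$, and we report this. Otherwise bisect $[0,\bar\eps]$. Keep the upper endpoint accepted, and keep the lower endpoint either zero or rejected. By the claim, the lower endpoint never exceeds $\opt(A)$. Stop when the interval has length at most $\delta/2$, and apply \eqref{eq:accept} at the upper endpoint. \qed

\subsection{Proof of Theorem \ref{T:approx}}

Normalize $\|A\|=1$, assume $\delta\le1/4$, and write $\eps=\opt(A)$. If $\eps\ge1/(6m)$, then $Z=0$ satisfies both bounds.

Suppose $\eps<1/(6m)$. Since $\lmin(A)\ge-\eps$, we have $\lmax(A)=1$. Choose optimal factors with $\|B_j\|=1$ for $j\ge2$, so that $|\,\|B_1\|-1|\le\eps$. Lemma~\ref{L:slice} gives $r(B)\le3m\eps$. By Lemma~\ref{L:lin}, a $\delta$-minimizer of \eqref{eq:lin} has error at most
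\[
\eps+18m^2\eps^2+\delta\le(1+3m)\eps+\delta .
\]

For finite precision, a unit vector with $\psi^\T A\psi\ge1-\xi$ may replace the eigenvector. This adds $\xi$ to the bound in Lemma~\ref{L:slice}, so no eigenvalue gap is needed. The program may be restricted to the convex body $0\preceq X_j\preceq2I$, which contains $B$. Taking $\xi$ and all rounding errors polynomially small in $\delta/d$ completes the proof. \qed

\subsection{Proof of Theorem \ref{T:hard}}

We reduce from positive one-in-three satisfiability, which is NP-complete (\citealp{Schaefer}; \citealp[problem LO4]{GJ}). An instance consists of a set $V$ of variables and a family of three-element clauses $S\subset V$. The question is whether some assignment makes exactly one variable true in every clause.

It suffices to treat $m=2$. Indeed, tensoring $A$ with identity matrices changes neither its eigenvalues nor $\opt$ and $\opt_0$, as one sees by compressing the extra modes to a single coordinate. We may also take $\eta$ rational.

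\medskip\noindent\textbf{(i). Construction.} Put
\[
M=10^5,\qquad\gamma=\frac{\eta}{4M},\qquad G=\Big\lceil\max\big\{3/\gamma,\sqrt{2/\theta}\big\}\Big\rceil,
\]
and
\[
h=1/G,\qquad a=1+h,\qquad r=h^2/M,\qquad s=\gamma r .
\]
Then $s\ge c\eta\min(\theta,\eta^2)$ for an absolute constant $c>0$.

Let $\mathcal Q$ be the set of pairs $q=(S,w)$, where $S$ is a clause and $w\in\{\pm1/\sqrt3\}^S$. Both factors are indexed by $\mathcal I=\{0\}\cup V\cup\mathcal Q$. The rows and columns of $A$ are thus indexed by $\mathcal I\times\mathcal I$. Define
\[
L_w(t)=t\,ww^\T-M(I_3-ww^\T),\qquad t_1=\frac{a+2}{3}-r,\qquad t_2=\frac{2a+1}{3}-r .
\]
The matrix $A$ is block diagonal. For each $q=(S,w)$, it has the block $I_3+2\gamma L_w(t_1)$ on $S\times\{q\}$ and the block $I_3+2\gamma L_w(t_2)$ on $\{q\}\times S$. All other blocks are scalars. For distinct $i,j\in V$ and $q\in\mathcal Q$, they are
\[
\begin{array}{c|c|c|c|c|c}
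(0,0)&(i,0),\ (0,i)&(q,0),\ (0,q)&(i,i)&(i,j)&\text{all others}\\ \hline
G^2+1&2G+1&\gamma G-1&4a-1&5&1
\end{array}
\]
Hence $\lmin(A)=1-2\gamma M=1-\eta/2$ and $\|A\|=G^2+1$.

\medskip\noindent\textbf{(ii). A satisfying assignment gives $\opt(A)\le1$.}
Let $(x_i,y_i)=(a,1)$ for true variables and $(x_i,y_i)=(1,a)$ for false ones. Set
\begin{equation}\label{eq:plant}
B=\diag\big(G,(2x_i)_{i\in V},(\gamma)_{q\in\mathcal Q}\big),\qquad C=\diag\big(G,(2y_i)_{i\in V},(\gamma)_{q\in\mathcal Q}\big).
\end{equation}
In the six columns of the table, the entries of $B\otimes C$ lie respectively in $\{G^2\}$, $\{2G,2G+2\}$, $\{\gamma G\}$, $\{4a\}$, $[4,6]$ and $[0,2]$. Each is within one of the entry of $A$.

On $S\times\{q\}$, the block of $B\otimes C-A$ is $2\gamma\{D-L_w(t_1)\}-I_3$, where $D=\diag(x_i)_{i\in S}$. We need $0\preceq D-L_w(t_1)\preceq\gamma^{-1}I_3$. The upper bound holds because $a+M\le1/\gamma$. For the lower bound, note that $w^\T Dw=t_1+r$ and $\|D-I_3\|\le h$. For $z=\alpha w+z'$ with $z'\perp w$, this gives
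\[
z^\T\{D-L_w(t_1)\}z\ge r\alpha^2-2h|\alpha|\,\|z'\|+M\|z'\|^2\ge0,
\]
since $rM=h^2$. The blocks on $\{q\}\times S$ are handled in the same way, using $y$ and $t_2$.

\medskip\noindent\textbf{(iii). Every instance lies in $\mathcal A(\eta,\theta)$.}
Take $x_i=y_i=a$ for all $i$ in \eqref{eq:plant}. All block errors are at most one, except at $(i,i)$, where the error is $1+4ah$. Therefore
\[
\opt(A)\le1+5h\le1+\eta/4\le(1+\eta)(1-\eta/2).
\]
Also $\opt(A)\le2\le\theta G^2\le\theta\|A\|$.

\medskip\noindent\textbf{(iv). An error of at most $1+s$ gives a satisfying assignment.}
Let $B,C$ be arbitrary real matrices with $\|A-B\otimes C\|\le1+s$. Denote their diagonal entries by $b_\iota$ and $c_\iota$. The entry $(0,0)$ gives $b_0c_0\ge G^2-s$. After rescaling the factors, $b_0=G$ and $c_0\ge G(1-s)$.

The entries $(i,0),(0,i),(q,0),(0,q)$ now show that all $b_i,c_i,b_q,c_q$ are positive; here we use $\gamma G\ge3$. Put $x_i=b_i/2$ and $y_i=c_i/2$. The same entries, together with $(i,i)$, give
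\begin{equation}\label{eq:upper}
x_i,y_i\le\frac{a+r}{1-r}\le a+4r,\qquad b_q,c_q\le\gamma\,\frac{1+r}{1-r},\qquad x_iy_i\le a+r .
\end{equation}

For $q=(S,w)$, extend $w$ by zeros and test $A-B\otimes C$ against the unit vector $w\otimes e_q$. This gives $(w^\T Bw)c_q\ge2\gamma t_1-s$. By \eqref{eq:upper},
\[
w^\T Bw\ge2(t_1-r)\frac{1-r}{1+r}\ge2(t_1-4r).
\]
Averaging over the eight choices of $w$ removes the off-diagonal entries of $B$. The same argument applies to $C$. We obtain
\begin{equation}\label{eq:lower}
\sum_{i\in S}x_i\ge a+2-15r,\qquad\sum_{i\in S}y_i\ge2a+1-15r .
\end{equation}

Put $u_i=\max(a-x_i,0)/h$ and $v_i=\max(a-y_i,0)/h$. By \eqref{eq:upper} and \eqref{eq:lower},
\begin{equation}\label{eq:sums}
\sum_{i\in S}u_i\le2+27r/h<2.01,\qquad\sum_{i\in S}v_i\le1+27r/h<1.01 .
\end{equation}
Moreover $(a-hu_i)(a-hv_i)\le x_iy_i\le a+r$. Since $a^2-a=ah$, this implies
\begin{equation}\label{eq:product}
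u_i+v_i\ge1+hu_iv_i/a-r/h .
\end{equation}
Sum \eqref{eq:product} over $S$ and compare with \eqref{eq:sums}. The result is
\[
\sum_{i\in S}u_iv_i\le57ar/h^2=57a/M<0.01 .
\]
So for each $i\in S$, one of $u_i,v_i$ is below $0.1$. By \eqref{eq:product}, the other exceeds $0.89$.

Declare $i$ true when $v_i>u_i$. Two true variables in a clause would violate the second bound in \eqref{eq:sums}. Three false variables would violate the first. The assignment is therefore satisfying. Hence an unsatisfiable instance has $\opt_0(A)>1+s$. \qed

\subsection{Proof of Theorem \ref{T:nonsym}}

Normalize $\|A\|=1$ and write $\eps=\opt_0(A)$. Let $Z^*$ be a minimizer. Implicit constants depend only on $m$.

\medskip\noindent\textbf{Step 1: the approximation bound.}
We may assume that $\eps$ is below a small constant, since otherwise $Z=0$ suffices. Write $Z^*=z\bigotimes_j\bar B_j$ with $\|\bar B_j\|=1$ and $|z-1|\le\eps$. Since $\|A^\T A-Z^{*\T}Z^*\|\le3\eps$, Lemma~\ref{L:slice} applied to $A^\T A$ produces matrices within $6\eps$ of $\bar B_j^\T\bar B_j$. Their top unit eigenvectors $u_j$ satisfy $\|\bar B_ju_j\|^2\ge1-12\eps$.

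The tensor $A(\bigotimes_ju_j)$ is within Euclidean distance $\eps$ of the rank-one tensor $z\bigotimes_j\bar B_ju_j$. Let $v_j$ be a top left singular vector of its mode-$j$ unfolding. Comparing the two unfoldings gives $|v_j^\T\bar B_ju_j|=1-O(\eps)$.

Let $S_j$ be obtained from $A$ by contracting each mode $i\neq j$ with $v_i$ on the left and $u_i$ on the right. Then $\|S_j\|\le1$, and $S_j$ is within $O(\eps)$ of $\bar B_j$ or $-\bar B_j$. For one of the two choices $\pm S_1$, the matrix $Z^*$ therefore has factors $B$ with $r(B)=O(\eps)$. Minimize \eqref{eq:lin} over real $X_j$ with $\|X_j\|\le2$, for both choices. Lemma~\ref{L:lin} gives the first claim. As in Theorem~\ref{T:approx}, approximate maximizers may replace the eigenvectors and singular vectors.

\medskip\noindent\textbf{Step 2: a convex step.}
Let $\sigma=\sigma_{\min}(A)$. If $\eps\le\sigma/C_m$ and $C_m$ is large, Step 1 supplies a Kronecker product $Z$ and a number $t>0$ with $\|A-Z\|\le t\le\sigma/6$. Every matrix within distance $t$ of $A$ then has an inverse of norm at most $1/(5t)$.

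Write $[X]=\left(\begin{smallmatrix}0&X\\X^\T&0\end{smallmatrix}\right)$. Then $\|X\|\le t$ if and only if $tI+[X]\succeq0$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\pm[XFX]\preceq\|F\|\,[X]^2 .
\end{equation}
Minimize $t'$ over $H\in\cG$, $\|H\|\le1$, subject to the convex constraint
\begin{equation}\label{eq:lmi}
t'I+[A-Z-ZH]\succeq[ZH]^2/(5t).
\end{equation}
The matrix $Ze^H$ is a Kronecker product. It equals $Z+ZH+(ZH)F_0(ZH)$, where
\[
F_0=\sum_{k\ge0}\frac{H^kZ^{-1}}{(k+2)!},\qquad\|F_0\|\le\frac1{5t}.
\]
By \eqref{eq:cs} and \eqref{eq:lmi}, $\|A-Ze^H\|\le t'$.

\medskip\noindent\textbf{Step 3: linear convergence.}
Put $g=t-\eps$ and $D=Z^*-Z$. Then $\|D\|\le2t$ and $\|Z^{-1}D\|\le2/5$. By Lemma~\ref{L:log}, $H=\frac14\log(I+Z^{-1}D)$ belongs to $\cG$, and $\|H\|\le1$. The integral formula for the logarithm gives
\[
ZH=\tfrac14(D-DFD),\qquad F=\int_0^1u(Z+uD)^{-1}\,du,\qquad\|F\|\le\frac1{10t}.
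\]
Since $\|FD\|$ and $\|DF\|$ are at most $1/5$, we have $[ZH]^2\preceq0.09[D]^2$.

The matrices $M_0=tI+[A-Z]$ and $M_1=\eps I+[A-Z^*]$ lie between $0$ and $2tI$. Thus $M_i\succeq M_i^2/(2t)$. Also $M_0-M_1=gI+[D]$, and $(gI+[D])^2\succeq[D]^2/2-g^2I$. Using $g\le t$, we obtain
\[
\Big(t-\frac g4\Big)I+\Big[A-Z-\frac D4\Big]=\frac34M_0+\frac14M_1\succeq\frac{3(M_0-M_1)^2}{32t}\succeq\frac{3[D]^2}{64t}-\frac{3g}{32}I .
\]
Adding $[DFD]/4$ and applying \eqref{eq:cs} gives
\[
\Big(t-\frac{5g}{32}\Big)I+[A-Z-ZH]\succeq\Big(\frac3{64}-\frac1{40}\Big)\frac{[D]^2}{t}\succeq\frac{[ZH]^2}{5t}.
\]
So the optimal value satisfies $t'-\eps\le\frac{27}{32}(t-\eps)$.

Iterate $O(\log(2/\delta))$ times, stopping early if $t\le\delta$. All iterates have norm at most $2$ and inverse norm at most $2/\sigma$. Approximate minimization and rounding are therefore handled as in the proof of Theorem~\ref{T:sandwich}(b). \qed

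\subsection{Proof of Corollaries \ref{C:stat} and \ref{C:prec}}

We have $\opt(A)\le\opt(\Sigma^*)+e$ and $\|\widehat\Sigma-\Sigma^*\|\le\|\widehat\Sigma-A\|+e$. Corollary~\ref{C:stat}(a) now follows from Theorems~\ref{T:exact} and~\ref{T:approx}. Under the condition in (b), $\opt(A)\le\lmin(\Sigma^*)-e\le\lmin(A)$. Hence Theorem~\ref{T:exact} and Proposition~\ref{P:psd} apply.

For Corollary~\ref{C:prec}, take $L=U=A$. The condition number of $Z^{-1/2}AZ^{-1/2}$ equals $\min_{t>0}f_{A,A}(tZ)^2$, and $f_{A,A}\ge1$. Apply Theorem~\ref{T:sandwich}(b) with accuracy $\delta/3$. \qed

\end{document}
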